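# The Feasibility Tolerance Selects the Limit of Aggregation Smoothing for Complementarity Constraints under Constant Rank and Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregation technique replaces complementarity constraints by smooth equations $\Phi_\mu=0$. We ask how accurately these equations can be satisfied near a given feasible point, and which problem is solved in the limit when a given accuracy is demanded. We assume a constant rank condition and a sign condition. Both hold under MPCC-LICQ, and both hold for monotone linear complementarity constraints. Each feasible point has an explicit threshold $T\in[0,\infty]$. If $T$ is finite, the least residual within a sufficiently large multiple of $\mu$ from the point has exact order $\mu e^{-T/\mu}$. If the tolerance $\varepsilon\to0$ satisfies $\mu\ln(1/\varepsilon)\to\tau$, the smoothed feasible sets converge to $\{T\ge\tau\}$. Thus subexponential tolerances lose no feasible point, while exact solution loses none if and only if the nondegenerate active gradients are linearly independent at every feasible point. For strictly feasible monotone linear constraints, the exact limit is a piecewise affine manifold of nucleoli, approached at rate $O(\mu)$ in the Hausdorff distance.

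**AMS subject classifications:** 90C30, 90C33, 65K05

**Key words:** Complementarity constraints, aggregation technique, feasibility tolerance, constant rank, set convergence, nucleolus.

## 1. Introduction

In bilevel programming, pricing and network design, some of the variables must solve an equilibrium problem. When the equilibrium is a complementarity system, one obtains a mathematical program with complementarity constraints (MPCC):

$$\min\ f(x,y)\qquad\text{s.t.}\qquad 0\le F(x,y)\perp y\ge0. \tag{1.1}$$

Here $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$ are continuously differentiable. We write $p=(x,y)$ and denote the feasible set by $\mathscr F$.

Since the usual constraint qualifications fail for (1.1), the constraints are often smoothed. Duan and Fan [6] apply an SQP method to the problem with constraints $\Phi_\mu(p)=0$, where

$$\Phi_{\mu,i}(p)=-\mu\ln\left[e^{-y_i/\mu}+e^{-F_i(p)/\mu}\right],\qquad i=1,\dots,m. \tag{1.2}$$

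This is also the neural network smoothing of Chen and Mangasarian [3]. In [6] the smoothed constraints are assumed to have full rank, and the convergence of smoothed solutions to solutions of (1.1) is taken as evident.

The available justifications of such schemes use additional regularity. Facchinei, Jiang and Qi [8] assume a strongly monotone lower level. Fukushima and Pang [9] and, for (1.2), Yin and Zhang [19] obtain stationarity of limits under MPCC-LICQ, the linear independence of all active gradients. The work closest to ours is that of Bouza and Still [2]. For the smoothing $y_iF_i=\mu^2$ and under generic assumptions, they prove that the feasible sets converge to $\mathscr F$ at rate $O(\mu)$; see also [18] on set convergence. Wang and Biegler [17] shift the smoothed equations by amounts of order $\mu$. Kanzow and Schwartz [11] show that inexact solution of the subproblems can weaken the limits of relaxation methods.

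A particular feature of (1.2) is that its zero set is exponentially close to the coordinate axes away from the origin. This suggests examining the sets

$$\mathscr F_\mu(\varepsilon)=\{p:\|\Phi_\mu(p)\|\le\varepsilon\},\qquad \mathscr F_\mu=\mathscr F_\mu(0),$$

for exponentially small $\varepsilon$. We find the opposite of the effect in [11]: without MPCC-LICQ, too much accuracy destroys solutions. We attach to each feasible point a threshold $T$, computable by at most $m+1$ linear feasibility tests. Under the constant rank and sign conditions of Section 3, we prove the following.

- Near a point with $T<\infty$, the least residual has order $\mu e^{-T/\mu}$ (Theorem 4.1). If $\mu$ is halved at each iteration, as in the experiments of [6], no method converging to that point can reduce the residual faster than R-quadratically.
- If $\mu,\varepsilon\to0$ and $\mu\ln(1/\varepsilon)\to\tau\in[0,\infty]$, then $\mathscr F_\mu(\varepsilon)$ converges to $\{T\ge\tau\}$ (Theorem 4.2).
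- $\mathscr F_\mu$ converges to $\mathscr F$ if and only if, at every feasible point, the active gradients of the nondegenerate pairs are linearly independent (Theorem 4.3).

For strictly feasible linear constraints with a row sufficient matrix, we also prove a global Hausdorff estimate. If the matrix is positive semidefinite, we identify the limit and $T$ in closed form. We know of no earlier description of these limits. The results concern feasible sets, minimizers and residuals, and we do not analyze the iterates of a particular algorithm.

Several ingredients are borrowed. The condition $T=\infty$ says that a certain vector lies in a positive Bergman fan in the sense of Ardila, Klivans and Williams [1], and Proposition 2.1 is a form of their description of that fan by flags. Lexicographic limits of exponential penalty trajectories in linear programming were found by Cominetti and San Martín [4]. Section 5 uses an argument modeled on Kohlberg's criterion [12] for the nucleolus [15], and a parametrization in the manner of Minty [13]. Our existence proofs use Ekeland's perturbed minimization [7].

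Section 2 defines the threshold and Section 3 states the assumptions. Convergence is proved in Section 4, linear constraints are treated in Section 5, and Section 6 gives examples.

We use the following notation. Let $E=\{1,\dots,2m\}$, and for $i\le m$ put

$$s_i(p)=y_i,\qquad s_{m+i}(p)=F_i(p),\qquad i'=m+i,\qquad (m+i)'=i.$$

We call $j'$ the partner of $j$, and write $J'=\{j':j\in J\}$. If a vector $v$ has one entry per pair, as $\Phi_\mu$ does, then $v_j=v_{j'}$ denotes that entry. Norms are Euclidean, $\min\emptyset=\infty$, and $\ln(1/0)=\infty$. Sets converge in the sense of Painlevé and Kuratowski.

## 2. Preliminaries

For $p^*\in\mathscr F$, put

$$a_j=\nabla s_j(p^*),\qquad h_j=s_{j'}(p^*),\qquad I=\{j:s_j(p^*)=0\},\qquad I_+=\{j:h_j>0\}\subseteq I.$$

Thus $I_+$ consists of the active members of the nondegenerate pairs, and $E\setminus I=I_+'$. For $\lambda\in R^E$, let

$$h^+(\lambda)=\min\{h_j:\lambda_j>0\},\qquad h^-(\lambda)=\min\{h_j:\lambda_j<0\}.$$

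**Definition 2.1.** *A dependency at $p^*$ is a vector $\lambda\in R^E$, supported in $I$, with $\sum_j\lambda_ja_j=0$.*

**Definition 2.2.** (Threshold) *The threshold of $p^*$ is*

$$T(p^*)=\min\{h^+(\lambda):\lambda\text{ is a dependency and }h^+(\lambda)<h^-(\lambda)\}.$$

*The point is balanced if $T(p^*)=\infty$, that is, if $h^+(\lambda)=h^-(\lambda)$ for every dependency. We write $\mathscr F^\tau=\{p\in\mathscr F:T(p)\ge\tau\}$.*

In particular $\mathscr F^0=\mathscr F$, and MPCC-LICQ implies $T=\infty$.

**Proposition 2.1.** *Let $J\subseteq E$ and $t\ge0$. The system*

$$a_j^Td=0\quad(j\in J,\ h_j>t),\qquad a_j^Td>0\quad(j\in J,\ h_j\le t) \tag{2.1}$$

*is solvable if and only if no $\lambda$ supported in $J$ satisfies $\sum_j\lambda_ja_j=0$ and $h^+(\lambda)\le t<h^-(\lambda)$.*

*Proof.* The two inequalities say that $\lambda$ is nonnegative and nonzero on $\{j:h_j\le t\}$. So this is Motzkin's theorem of the alternative. □

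Hence $T(p^*)$ is the least $t$ for which (2.1) with $J=I$ is unsolvable. Only the values $t=h_j$ need to be tested.

**Definition 2.3.** ([5]) *A matrix $M$ is row sufficient if $u_i(M^Tu)_i\le0$ for all $i$ implies $u_i(M^Tu)_i=0$ for all $i$.*

Positive semidefinite matrices, symmetric or not, and P-matrices are row sufficient.

## 3. Smoothed constraints and basic assumptions

In this section we rewrite the smoothed equations and derive two lemmas from our assumptions. For $t>0$, define

$$\psi_\mu(t)=-\mu\ln(1-e^{-t/\mu}),\qquad g_\mu(t)=t-\psi_\mu(t)=\mu\ln(e^{t/\mu}-1).$$

Where $s_j$ and $s_{j'}$ are positive, put $r_{\mu,j}=g_\mu(s_j)+g_\mu(s_{j'})$.

**Proposition 3.1.** *(a) For any $p$, let $\sigma_j=s_j-\Phi_{\mu,j}$ and $\pi_j=e^{-\sigma_j/\mu}$. Then*

$$\pi_j+\pi_{j'}=1,\qquad \nabla\Phi_{\mu,j}=\pi_j\nabla s_j+\pi_{j'}\nabla s_{j'},\qquad \sigma_j\ge\mu\pi_{j'}.$$

*If $\pi_{j'}\le\frac12$, then $\sigma_j\le2\mu\pi_{j'}$. Moreover $0\le\min\{s_j,s_{j'}\}-\Phi_{\mu,j}\le\mu\ln2$.*

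*(b) $\Phi_{\mu,j}=0$ if and only if $s_j,s_{j'}>0$ and $r_{\mu,j}=0$. In that case $s_{j'}=\psi_\mu(s_j)$.*

*(c) We have $g_\mu'=1+e^{-g_\mu/\mu}$. For $t\ge\mu$ we have $t-\mu\le g_\mu(t)\le t$, and for all $t>0$,*

$$0\le g_\mu(t)-\mu\ln(t/\mu)\le t.$$

*(d) For $K\ge1$, we have $0\le\psi_\mu(t)-\psi_\mu(Kt)\le\mu\ln K$.*

*Proof.* Part (a) follows from (1.2) and $\sigma_j=-\mu\ln(1-\pi_{j'})$. Part (b) holds because $e^{-a}+e^{-b}=1$ is equivalent to $(e^a-1)(e^b-1)=1$ with $a,b>0$. For (c), differentiate and use $\psi_\mu(\mu)<\mu$ and $u\le e^u-1\le ue^u$. For (d), use $0<-t\psi_\mu'(t)=t/(e^{t/\mu}-1)\le\mu$. □

By (a), if $\mu_k\to0$ and $\Phi_{\mu_k}(p^k)\to0$, then every accumulation point of $\{p^k\}$ is feasible. The formulation in [6] has a slack variable $w$ for $F(p)$. Since (1.2) is 1-Lipschitz in $F_i$, eliminating $w$ increases the residual by at most a factor $\sqrt2$.

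Our assumptions refer to a point $p^*\in\mathscr F$. Let $D$ be the union of the supports of the dependencies at $p^*$.

**Assumption 3.1.** (Constant rank [10, 16]) *For every $J\subseteq I$, the family $\{\nabla s_j(p)\}_{j\in J}$ has constant rank near $p^*$.*

**Assumption 3.2.** (Sign condition) *Suppose that $\lambda\in R^E$ satisfies*

$$\sum_{j\in E}\lambda_ja_j=0,\qquad \lambda_j\lambda_{j'}\ge0\quad(j\in E),\qquad \lambda_{j'}=0\quad(j\in I_+\setminus D).$$

*Then $\lambda_j\lambda_{j'}=0$ for all $j$.*

Under MPCC-LICQ both assumptions hold. Indeed $D=\emptyset$, so such a $\lambda$ is supported in $I$ and vanishes. Assumption 3.1 also holds whenever $F$ is affine. Assumption 3.2 holds whenever the Jacobian $M$ of $F$ with respect to $y$ is row sufficient, because $\sum_j\lambda_ja_j=0$ forces $\lambda=(-M^Tu,u)$ for some $u$.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $J\subseteq I$.*

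*(a) Near $p^*$, the set $\mathscr M_J=\{p:s_J(p)=0\}$ is a $C^1$ manifold whose normal space at $p$ is spanned by $\{\nabla s_j(p)\}_{j\in J}$.*

*(b) If a dependency $\lambda$ is supported in $J$, then $\sum_j\lambda_js_j(p)=o(\|s_J(p)\|)$ as $p\to p^*$.*

*(c) For each dependency $\lambda$ there is $K>0$ with the following property. If $p$ is near $p^*$, and numbers $\sigma_j>0$ satisfy $|s_j(p)-\sigma_j|\le\varepsilon$, then*

$$\max_{\lambda_j>0}\sigma_j\le K\Big(\max_{\lambda_j<0}\sigma_j+\varepsilon\Big),$$

*where an empty maximum is $0$.*

*Proof.* Choose $B\subseteq J$ such that $\{a_j\}_{j\in B}$ is a basis of the span of $\{a_j\}_{j\in J}$. Complete $s_B$ to a local $C^1$ coordinate system. By constant rank, $s_J$ does not depend on the other coordinates. Hence $s_J=\chi(s_B)$, where $\chi$ is $C^1$ and $\chi(0)=0$. This gives (a). The derivative of $\lambda_J^T\chi$ vanishes at $0$, which gives (b).

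Apply (b) with $J$ equal to the support of $\lambda$. Near $p^*$ we get $|\sum_j\lambda_js_j|\le\frac12\sum_j|\lambda_js_j|$, and therefore

$$\sum_{\lambda_j>0}\lambda_j\sigma_j\le3\sum_{\lambda_j<0}|\lambda_j|\sigma_j+3\varepsilon\sum_j|\lambda_j|.$$

This proves (c). □

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $p^k\to p^*$, $\theta_k\to0$, and*

$$\sum_{j\in E}\lambda_j^k\nabla s_j(p^k)\to0,\qquad \lambda_j^k\lambda_{j'}^k\ge0\quad(j\in E),\qquad |\lambda_{j'}^k|\le\theta_k|\lambda_j^k|\quad(j\in I_+).$$

*Then $\min\{|\lambda_j^k|,|\lambda_{j'}^k|\}\to0$ for every $j$.*

*Proof.* Let $u_j^k=u_{j'}^k$ be whichever of $\lambda_j^k,\lambda_{j'}^k$ has smaller modulus, and suppose that $u^k\not\to0$. After passing to a subsequence and dividing by $\|u^k\|$, we may assume that $u^k\to u\ne0$.

Put $\beta^k=\lambda^k-u^k$, which is supported in $I$ for large $k$. We may also assume that there are fixed signs $\varsigma_j=\varsigma_{j'}\in\{\pm1\}$ with $\varsigma_ju_j^k\ge0$ and $\varsigma_j\beta_j^k\ge0$. Then

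$$b^k:=\sum_{j\in I}\beta_j^k\nabla s_j(p^k)\to-\sum_{j\in E}u_ja_j.$$

Let $j\in I_+\setminus D$. Choose $B\subseteq I\setminus\{j\}$ indexing a basis of the span of $\{a_l\}_{l\in I\setminus\{j\}}$. The gradients indexed by $B\cup\{j\}$ are independent at $p^*$. By constant rank, $\beta_j^k$ is the $j$th coefficient in the expansion of $b^k$ in these gradients at $p^k$. Hence $\beta_j^k$ and $\lambda_j^k$ are bounded, and $u_j=\lim\lambda_{j'}^k=0$.

By Carathéodory's theorem, $b^k$ is a nonnegative combination of a linearly independent subfamily of $\{\varsigma_j\nabla s_j(p^k)\}_{j\in I}$. Along a subsequence the index set of this subfamily is fixed. By constant rank the subfamily is independent at $p^*$, so its coefficients converge. We obtain $\beta$, supported in $I$, with

$$\varsigma_j\beta_j\ge0,\qquad \sum_j(u_j+\beta_j)a_j=0.$$

The vector $\lambda=u+\beta$ satisfies $\lambda_j\lambda_{j'}\ge u_j^2$ for all $j$, and $\lambda_{j'}=u_j=0$ for $j\in I_+\setminus D$. Since $u\ne0$, this contradicts Assumption 3.2. □

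## 4. Convergence of the smoothed feasible sets

We first determine the least residual near a feasible point, and then the limit for every tolerance. Write $T=T(p^*)$.

**Proposition 4.1.** *Let Assumption 3.1 hold and let $T<\infty$. There are $c,L,\delta>0$ such that, whenever $\|p-p^*\|\le\delta$ and $0<\mu\le\delta$,*

$$\|\Phi_\mu(p)\|\ge c\mu\exp\left(-\frac{T+L\|p-p^*\|}{\mu}\right). \tag{4.1}$$

*Proof.* Put $\varepsilon=\|\Phi_\mu(p)\|$. Taking $c\le1$, we may assume that $\varepsilon\le\mu$. Let $L$ be a local Lipschitz constant of all the $s_j$, and put $\Delta=L\|p-p^*\|+\mu$. In the notation of Proposition 3.1(a), $|\sigma_{j'}-h_j|\le\Delta$.

Choose a dependency $\lambda$ and $\gamma>0$ with $h^+(\lambda)=T$ and $h^-(\lambda)\ge T+3\gamma$. Take $\delta$ so small that $\Delta\le\gamma$. With $\omega=\mu e^{-(T+\Delta)/\mu}$, Proposition 3.1(a) gives

$$\max_{\lambda_j>0}\sigma_j\ge\omega,\qquad \max_{\lambda_j<0}\sigma_j\le2\mu e^{-(T+2\gamma)/\mu}\le2\omega e^{-\gamma/\mu}.$$

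Lemma 3.1(c) now yields $\omega\le K(2\omega e^{-\gamma/\mu}+\varepsilon)$. For small $\delta$ we get $\varepsilon\ge\omega/(2K)$, which is (4.1). □

For the opposite inequality, suppose that $T>0$ and put

$$Z=\{j:h_j\ge T\}\subseteq I_+,\qquad E_0=E\setminus(Z\cup Z').$$

We keep $s_Z=0$ and solve the equations of the pairs in $E_0$. In the next two lemmas, $r_\mu$ has one entry for each of these pairs. If $T=\infty$, then $E_0=E$.

**Lemma 4.1.** *Let Assumption 3.1 hold and let $T>0$. For small $\mu$ there is $\hat p_\mu\in\mathscr M_Z$ such that $s_j(\hat p_\mu)>0$ for $j\notin Z$, and*

$$\|\hat p_\mu-p^*\|=O(\mu),\qquad \|r_\mu(\hat p_\mu)\|=O(\mu).$$

*Proof.* If $I=Z$, take $\hat p_\mu=p^*$. Otherwise let $t_0<\dots<t_\ell$ be the values of $h_j$ on $I\setminus Z$, and let $Z_l=\{j:h_j>t_l\}$. Then $Z_0\supseteq\dots\supseteq Z_\ell=Z$. Since $t_l<T$, system (2.1) with $J=I$ and $t=t_l$ has a solution $d_l$.

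The vector $d_l$ is tangent to $\mathscr M_{Z_l}$ at $p^*$. Translation in a $C^1$ chart that flattens this manifold therefore defines, for $p\in\mathscr M_{Z_l}$ near $p^*$ and small $\alpha>0$, a point

$$R_l(p,\alpha)=p+\alpha(d_l+o(1))\in\mathscr M_{Z_l},\qquad (p,\alpha)\to(p^*,0).$$

Set

$$\alpha_l=\mu e^{-t_l/\mu},\qquad p_0=p^*,\qquad p_{l+1}=R_l(p_l,\alpha_l),\qquad \hat p_\mu=p_{\ell+1}.$$

These steps are defined because the manifolds $\mathscr M_{Z_l}$ increase with $l$. Clearly $\hat p_\mu\in\mathscr M_Z$ and $\|\hat p_\mu-p^*\|=O(\mu)$.

If $j\in I$ and $h_j=t_l$, then $s_j(p_l)=0$. The later steps have length $o(\alpha_l)$, so

$$s_j(\hat p_\mu)=\alpha_l(a_j^Td_l+o(1)),\qquad a_j^Td_l>0.$$

By Proposition 3.1(c), for these $j$ and also for $j\notin I$,

$$g_\mu(s_j(\hat p_\mu))=s_j(p^*)-s_{j'}(p^*)+O(\mu). \tag{4.2}$$

Adding (4.2) for $j$ and $j'$ proves the claim. □

**Lemma 4.2.** *Let Assumptions 3.1 and 3.2 hold and let $T>0$. There are $C,\delta>0$ such that, for $0<\mu\le\delta$ and $\|\rho\|\le\delta$, some $p\in\mathscr M_Z$ satisfies*

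$$s_j(p)>0\quad(j\notin Z),\qquad r_\mu(p)=\rho,\qquad \|p-p^*\|\le C(\mu+\|\rho\|).$$

*Proof.* If $E_0=\emptyset$, take $p=p^*$. Otherwise suppose that the claim fails. Then there are $\mu_k,\rho^k$, with $\Delta_k=\mu_k+\|\rho^k\|\le2/k^2$, for which no solution lies within $k\Delta_k$ of $p^*$.

Fix a small closed ball $U$ about $p^*$. Minimize

$$\|r_{\mu_k}(p)-\rho^k\|+k^{-1/2}\|p-\hat p_{\mu_k}\|$$

over the points $p\in\mathscr M_Z\cap U$ with $s_j(p)>0$ for $j\in E_0$. A minimizer $p^k$ exists, because $g_\mu(t)\le t$ and $g_\mu(t)\to-\infty$ as $t\downarrow0$. By Lemma 4.1 the minimum is $O(\Delta_k)$. Consequently $\|p^k-p^*\|=O(\sqrt k\,\Delta_k)$ and $r_{\mu_k}(p^k)\to0$. For large $k$, the point $p^k$ is interior to $U$ and $r_{\mu_k}(p^k)\ne\rho^k$.

Let $u^k$ be the unit vector along $r_{\mu_k}(p^k)-\rho^k$. By Lemma 3.1(a), the optimality condition reads

$$\sum_{j\in E}\lambda_j^k\nabla s_j(p^k)=O(k^{-1/2}).$$

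Here $\lambda_j^k=u_j^kg_{\mu_k}'(s_j(p^k))$ on $E_0$, the entries on $Z$ are Lagrange multipliers, and those on $Z'$ are zero.

For $j\in I_+\cap E_0$ we have $g_{\mu_k}(s_{j'}(p^k))\to h_j>0$, and hence $g_{\mu_k}(s_j(p^k))\to-h_j$. By Proposition 3.1(c), the corresponding derivatives tend to $1$ and $\infty$. Thus Lemma 3.2 applies. Since $g_\mu'\ge1$, it gives $u^k\to0$, a contradiction. □

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold at $p^*$.*

*(a) If $T=\infty$, then $\operatorname{dist}(p^*,\mathscr F_\mu)=O(\mu)$.*

*(b) If $T<\infty$, then for every sufficiently large $C$ there are $c_1,c_2>0$ such that, for all small $\mu$,*

$$c_1\mu e^{-T/\mu}\le\min_{\|p-p^*\|\le C\mu}\|\Phi_\mu(p)\|\le c_2\mu e^{-T/\mu}.$$

*Proof.* The lower bound follows from (4.1). If $T=0$, the point $p^*$ gives the upper bound. If $T>0$, take $p$ from Lemma 4.2 with $\rho=0$. Then $\Phi_{\mu,j}(p)=0$ on $E_0$, which proves (a). For $j\in Z$ we have $s_j(p)=0$ and $s_{j'}(p)\ge T-O(\mu)$, so

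$$|\Phi_{\mu,j}(p)|=\mu\ln\big(1+e^{-s_{j'}(p)/\mu}\big)=O(\mu e^{-T/\mu}).\qquad\square$$

**Corollary 4.1.** *Let Assumption 3.1 hold, let $T<\infty$, and let $\mu_k=\mu_0\eta^k$ with $0<\eta<1$. Every sequence $p^k\to p^*$ satisfies*

$$\limsup_{k\to\infty}\ \eta^k\ln\frac1{\|\Phi_{\mu_k}(p^k)\|}\le\frac T{\mu_0}.$$

*In particular, the residuals have R-order at most $1/\eta$. If Assumption 3.2 also holds, some sequence attains equality.*

*Proof.* Use Proposition 4.1 and Theorem 4.1(b). □

Theorem 4.1 does not settle the borderline case $T=\tau$. That case includes the important one $T=\tau=0$, and it requires a further lemma.

**Lemma 4.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $p^k\to p^*$, $\mu_k\to0$, and $0<\|\Phi_{\mu_k}(p^k)\|=O(\mu_k)$. Then the gradients of $\mu_k\ln\|\Phi_{\mu_k}\|$ at $p^k$ do not tend to zero.*

*Proof.* Suppose that they do. Put $\varrho_k=\|\Phi_{\mu_k}(p^k)\|$ and $v^k=\Phi_{\mu_k}(p^k)/\varrho_k$. By Proposition 3.1(a),

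$$\frac{\mu_k}{\varrho_k}\sum_{j\in E}v_j^k\pi_j^k\nabla s_j(p^k)\to0. \tag{4.3}$$

Along a subsequence, $v^k\to v$ with $\|v\|=1$. We may also fix a set $J$ that contains exactly one index from each pair with $v_j\ne0$, chosen so that $\pi_j^k\ge\frac12$ for all $k$.

For $j\in I_+$ we have $\pi_{j'}^k/\pi_j^k\to0$. So Lemma 3.2 applies to (4.3), and gives $\mu_k\pi_{j'}^k=o(\varrho_k)$ for $j\in J$. Hence $\pi_{j'}^k\to0$ and $\sigma_j^k=o(\varrho_k)$ for these $j$. Therefore

$$s_j(p^k)=\sigma_j^k+\varrho_kv_j^k=\varrho_k(v_j+o(1)),\qquad j\in J. \tag{4.4}$$

In particular $J\subseteq I$. Multiplying (4.3) by the bounded factor $\varrho_k/\mu_k$ and passing to the limit gives $\sum_{j\in J}v_ja_j=0$. By Lemma 3.1(b), $\sum_{j\in J}v_js_j(p^k)=o(\varrho_k)$. But by (4.4) this sum equals $\varrho_k(1+o(1))$. □

**Theorem 4.2.** *Let $\mu_k\downarrow0$, $0\le\varepsilon_k\to0$, and $\mu_k\ln(1/\varepsilon_k)\to\tau\in[0,\infty]$.*

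*(a) If Assumption 3.1 holds at $p^*$, and $p^*$ is an accumulation point of points $p^k\in\mathscr F_{\mu_k}(\varepsilon_k)$, then $T\ge\tau$.*

*(b) If Assumptions 3.1 and 3.2 hold at $p^*$ and $T\ge\tau$, then $\operatorname{dist}(p^*,\mathscr F_{\mu_k}(\varepsilon_k))\to0$.*

*Hence $\mathscr F_{\mu_k}(\varepsilon_k)\to\mathscr F^\tau$ if both assumptions hold at every feasible point.*

*Proof.* Part (a) follows by taking logarithms in (4.1). For $T=\infty$, part (b) follows from Theorem 4.1(a).

Let $\tau\le T<\infty$, so that $\varepsilon_k>0$ for large $k$. Define

$$W_k(p)=\mu_k\ln\max\{1,\|\Phi_{\mu_k}(p)\|/\varepsilon_k\}\ge0.$$

Theorem 4.1(b) gives points $\tilde p^k\to p^*$ with $\|\Phi_{\mu_k}(\tilde p^k)\|\le c_2\mu_ke^{-T/\mu_k}$. Since $\tau\le T$, we have $W_k(\tilde p^k)\to0$.

Put $\theta_k=W_k(\tilde p^k)^{1/2}+1/k$, and let $p^k$ minimize $W_k(p)+\theta_k\|p-\tilde p^k\|$ on $R^{n+m}$. Then $p^k\to p^*$ and $W_k(p^k)\le W_k(\tilde p^k)$. Whenever $W_k(p^k)>0$, we have

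$$0<\|\Phi_{\mu_k}(p^k)\|\le\|\Phi_{\mu_k}(\tilde p^k)\|\le c_2\mu_k,\qquad \|\nabla W_k(p^k)\|\le\theta_k.$$

By Lemma 4.3 this happens only finitely often. Thus $p^k\in\mathscr F_{\mu_k}(\varepsilon_k)$ for large $k$. □

For example, the tolerance $\varepsilon_k=\mu_k^{100}$ recovers all of $\mathscr F$, whereas $\varepsilon_k=0$ recovers only the balanced points.

**Corollary 4.2.** *Let both assumptions hold on $\mathscr F$, and take $\mu_k,\varepsilon_k,\tau$ as in Theorem 4.2. Every accumulation point of global minimizers of $f$ on $\mathscr F_{\mu_k}(\varepsilon_k)$ minimizes $f$ on $\mathscr F^\tau$. Every strict local minimizer on $\mathscr F^\tau$ is a limit of local minimizers on $\mathscr F_{\mu_k}(\varepsilon_k)$.*

*Proof.* An accumulation point lies in $\mathscr F^\tau$, and every competitor in $\mathscr F^\tau$ is a limit of points of $\mathscr F_{\mu_k}(\varepsilon_k)$. This proves the first statement. For the second, apply the same argument within a closed ball on which the given point is the unique minimizer. □

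**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold at every feasible point. Then $\mathscr F_\mu\to\mathscr F$ if and only if, at every $p\in\mathscr F$, the following family is linearly independent:*

$$\{\nabla F_i(p):F_i(p)=0<y_i\}\ \cup\ \{\nabla y_i:y_i=0<F_i(p)\}. \tag{4.5}$$

*Proof.* By Theorem 4.2, $\mathscr F_\mu\to\mathscr F^\infty$. In particular $\mathscr F^\infty$ is closed.

Suppose first that (4.5) is always independent. Every nonzero dependency then involves an index with $h_j=0$, so $T$ takes only the values $0$ and $\infty$. Assume that $T(p^*)=0$, and choose a closed ball $U$ about $p^*$ that misses $\mathscr F^\infty$. Put

$$\mu_k=1/k,\qquad \varepsilon_k=\tfrac12\min_{p\in U}\|\Phi_{\mu_k}(p)\|=O(\mu_k).$$

Every accumulation point of the minimizers is feasible and lies in $U$, so it has threshold $0$. Proposition 4.1, applied along convergent subsequences, shows that $\varepsilon_k>0$ for large $k$ and that $\mu_k\ln(1/\varepsilon_k)\to0$. But then $\mathscr F_{\mu_k}(\varepsilon_k)$ misses $U$, contrary to Theorem 4.2(b). Hence $\mathscr F^\infty=\mathscr F$.

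Conversely, suppose that $\mathscr F^\infty=\mathscr F$ and that some $p^*$ has a nonzero dependency $\lambda$ supported in $I_+$. Since $p^*$ is balanced, $\lambda$ has entries of both signs. Fix a small $t>0$. Set $\rho_j=t$ on the pairs containing an index with $\lambda_j>0$, and $\rho_j=0$ on the other pairs.

Lemma 4.2 gives points $p_\mu$ within $O(\mu+t)$ of $p^*$ with $r_\mu(p_\mu)=\rho$. Let $p_\mu\to\bar p$ along a sequence $\mu\to0$. For $j\in I_+$ and small $t$,

$$g_\mu(s_j(p_\mu))\to\rho_j-s_{j'}(\bar p)<0.$$

By Proposition 3.1(c), $s_j(p_\mu)\to0$, and $\mu\ln s_j(p_\mu)$ tends to $\rho_j-s_{j'}(\bar p)$. The remaining pairs satisfy $\Phi_{\mu,j}(p_\mu)=0$. Thus $\bar p\in\mathscr F$.

Apply Lemma 3.1(c) to $\lambda$ and $-\lambda$ with $\varepsilon=0$, and take logarithms. In the limit,

$$\min_{\lambda_j>0}s_{j'}(\bar p)-t=\min_{\lambda_j<0}s_{j'}(\bar p). \tag{4.6}$$

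However, $\bar p\in\mathscr F^\infty$ is also a limit of points with $r_\mu=0$. The same calculation for those points gives (4.6) with $0$ in place of $t$, a contradiction. □

Condition (4.5) ignores the biactive pairs, so it is strictly weaker than MPCC-LICQ. For instance, it holds for $F(x,y)=y$.

## 5. Linear complementarity constraints

We now obtain a global rate and an explicit limit. The case $n=0$ is allowed.

**Assumption 5.1.** *$F(x,y)=Nx+My+q$, the matrix $M$ is row sufficient, and $s(p)>0$ for some $p$.*

This implies Assumptions 3.1 and 3.2 at every feasible point. In this section $r_\mu$ includes all pairs.

**Lemma 5.1.** *Under Assumption 5.1 there is $\kappa>0$ such that*

$$\operatorname{dist}(p,\mathscr F_\mu)\le\kappa\|r_\mu(p)\|\qquad\text{whenever }\mu>0\text{ and }s(p)>0.$$

*In particular, $\mathscr F_\mu\ne\emptyset$.*

*Proof.* Fix signs $\varsigma_j=\varsigma_{j'}$. Consider the vectors $(u,\sum_j\lambda_ja_j)$ with $u_j=u_{j'}$ and $\varsigma_j\lambda_j\ge\varsigma_ju_j\ge0$. They form a polyhedral, hence closed, cone. By row sufficiency this cone contains no $(u,0)$ with $u\ne0$. So there is $c>0$, common to all sign patterns, with $\|\sum_j\lambda_ja_j\|\ge c\|u\|$.

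Since $g_\mu'\ge1$, the gradient of $\|r_\mu\|$ has norm at least $c$ wherever $r_\mu\ne0$. The function $\|r_\mu(\cdot)\|+\frac c2\|\cdot-p\|$ has compact level sets in $\{s>0\}$, and its minimizer must therefore satisfy $r_\mu=0$. Take $\kappa=2/c$. □

We use a theorem of Robinson [14]. If $R$ is a piecewise affine real function, there are $L,t_0>0$ such that every point with $|R(p)|\le t_0$ lies within $L|R(p)|$ of a zero of $R$.

**Theorem 5.1.** *Under Assumption 5.1, the set $\mathscr F^\infty$ is a nonempty finite union of polyhedra. The Hausdorff distance between $\mathscr F_\mu$ and $\mathscr F^\infty$ is $O(\mu)$ as $\mu\to0$, whether or not these sets are bounded.*

*Proof.* Let $\mathscr L$ be the set of nonzero $\lambda$ with $\sum_j\lambda_js_j\equiv0$. By strict feasibility, each has entries of both signs. Put $m_\lambda^\pm(p)=\min\{s_{j'}(p):\pm\lambda_j>0\}$ and

$$R(p)=\max\Big\{\max_j|\min\{s_j(p),s_{j'}(p)\}|,\ \max_{\lambda\in\mathscr L}|m_\lambda^+(p)-m_\lambda^-(p)|\Big\}.$$

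Only the sign pattern of $\lambda$ matters, so $R$ is piecewise affine.

At a feasible point, the nonzero dependencies are exactly the members of $\mathscr L$ supported in $I$. Any other member of $\mathscr L$ involves inactive indices of both signs, so $m_\lambda^+=m_\lambda^-=0$. Hence $R^{-1}(0)=\mathscr F^\infty$.

Choose one representative of each sign pattern in $\mathscr L$. For $p\in\mathscr F_\mu$ we have

$$m_\lambda^\pm(p)=\psi_\mu\Big(\max_{\pm\lambda_j>0}s_j(p)\Big).$$

The ratio of the two maxima is bounded above and below by positive constants, because $\sum_j\lambda_js_j=0$. Proposition 3.1(a) and (d) give $R(p)=O(\mu)$ uniformly on $\mathscr F_\mu$. By Robinson's theorem and Lemma 5.1, $\mathscr F^\infty$ is nonempty and every point of $\mathscr F_\mu$ is within $O(\mu)$ of it.

For the other direction, choose $\delta>0$ such that, for every $J\subseteq E$, the system $s_J=0$ is solvable whenever the system $|s_j|\le\delta$, $j\in J$, is solvable. This is possible because there are finitely many $J$ and affine subspaces are closed.

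Given $p^*\in\mathscr F^\infty$, let $J=\{j:s_j(p^*)\le\delta\}$. Every nonzero $\lambda$ supported in $J$ with $\sum_j\lambda_ja_j=0$ belongs to $\mathscr L$, so $h^+(\lambda)=h^-(\lambda)$. By Proposition 2.1, system (2.1) has a solution $d_t$ for each value $t$ of $h$ on $J$. We scale it so that the positive products are at least $1$. Only finitely many systems occur, so the $d_t$ can be taken from a finite set independent of $p^*$. Put

$$\hat p=p^*+\sum_t\mu e^{-t/\mu}d_t.$$

Then $\|\hat p-p^*\|=O(\mu)$. With $K$ independent of $p^*$,

$$\mu e^{-h_j/\mu}\le s_j(\hat p)-s_j(p^*)\le K\mu e^{-h_j/\mu},\qquad j\in J.$$

If $h_j>0$, then $s_j(p^*)=0$. If $h_j=0$, then $s_j(\hat p)\ge\mu$ for small $\mu$, whether or not $j\in J$. In both cases Proposition 3.1(c) gives (4.2) at $\hat p$, uniformly in $p^*$. So $\|r_\mu(\hat p)\|=O(\mu)$, and Lemma 5.1 completes the proof. □

For monotone constraints, partition $\mathscr F$ into the slices

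$$S(\xi)=\{(x,y)\in\mathscr F:x-N^Ty=\xi\},\qquad \xi\in R^n.$$

By the *nucleolus* of a slice we mean the point that lexicographically maximizes the nondecreasing rearrangement of $s(p)$ on it.

**Theorem 5.2.** *Let Assumption 5.1 hold with $M$ positive semidefinite.*

*(a) Each $S(\xi)$ is a nonempty polytope on which $x$ and $N^Ty$ are constant. It has a unique nucleolus $\nu(\xi)$.*

*(b) For every $p\in S(\xi)$,*

$$T(p)=\min\{s_j(p):s_j(p)\ne s_j(\nu(\xi))\}. \tag{5.1}$$

*(c) The map $\nu$ is a piecewise affine homeomorphism of $R^n$ onto $\mathscr F^\infty$.*

*Proof.* Substituting $x=\xi+N^Ty$ identifies $S(\xi)$ with the solution set of the linear complementarity problem with data $\bar M=M+NN^T$ and $\bar q=q+N\xi$. This problem is monotone, so its solution set is a polyhedron [5].

We claim that it is strictly feasible. Otherwise Motzkin's theorem gives a nonzero $(\alpha,u)\ge0$ with $\alpha+\bar M^Tu=0$ and $u^T\bar q\le0$. Then $u^T\bar Mu=-\alpha^Tu\le0$, so $N^Tu=0$. It follows that $\alpha^Ty+u^TF(x,y)\equiv u^T\bar q\le0$, contrary to Assumption 5.1.

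Apply Theorem 5.1 to this problem. It gives a point $\nu\in S(\xi)$ that is a limit of points of $\mathscr F_\mu$. By Theorem 4.2(a), $\nu$ is balanced for (1.1).

Let $p\in S(\xi)$ with $p\ne\nu$, and put $\Delta=s(p)-s(\nu)=(\Delta y,\Delta w)$. Then

$$0\le\Delta y^T\bar M\Delta y=\Delta y^T\Delta w=-\sum_{j\in E}s_j(p)s_{j'}(\nu)\le0.$$

Consequently $N^T\Delta y=0$, $(M+M^T)\Delta y=0$, and $s_j(p)s_{j'}(\nu)=0$ for all $j$. In particular $x$ is the same at both points, and $\Delta w=M\Delta y$.

Define $\lambda_j=\Delta_{j'}$. Then

$$\sum_j\lambda_ja_j=\big(N^T\Delta y,\ (M+M^T)\Delta y\big)=0.$$

If $\lambda_j\ne0$, then $s_{j'}$ is positive at one of the two points, so $s_j$ vanishes at both. Thus $\lambda$ is a nonzero dependency at both points. Since $\nu$ is balanced,

$$\min_{\Delta_j>0}s_j(\nu)=\min_{\Delta_j<0}s_j(\nu)=:\bar t<\infty.$$

It follows that

$$t:=\min_{\Delta_j<0}s_j(p)<\bar t<\min_{\Delta_j>0}s_j(p). \tag{5.2}$$

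Among the entries that differ, the smallest at $p$ is $t$ and the smallest at $\nu$ is $\bar t>t$. So $\nu$ is the unique nucleolus. Also, $\Delta$ always has a negative entry, so $S(\xi)$ contains no ray. This proves (a).

For $p=\nu$, both sides of (5.1) are infinite. For $p\ne\nu$, the right side equals $t$, and (5.2) with the dependency $-\lambda$ gives $T(p)\le t$. If $t>0$, then $\min\{s_j,t\}$ is the same at $p$ and $\nu$ for every $j$. The two points therefore have the same dependencies and the same values $\min\{h^\pm,t\}$. Since $\nu$ is balanced, $T(p)\ge t$. This proves (b).

By (b), $\mathscr F^\infty\cap S(\xi)=\{\nu(\xi)\}$. By Theorem 5.1, the graph of $\nu$ is a finite union of polyhedra. So $\nu$ is affine on each of finitely many closed polyhedra covering $R^n$, and is continuous. Its inverse is $(x,y)\mapsto x-N^Ty$. □

Thus exact smoothing lets the upper level choose $x$ and $N^Ty$, and fixes the rest of $y$ by the nucleolus rule. A tolerance $e^{-\tau/\mu}$ enforces that rule only on the entries smaller than $\tau$.

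## 6. Examples

The first example shows the loss of a solution. The other two show that neither assumption can be omitted.

**Example 6.1.** Let $n=1$, $m=2$, and

$$F_1=F_2=y_1+y_2-x,\qquad f=(x-4)^2+(y_1-1)^2+(y_2-3)^2.$$

Theorem 5.2 applies. On the part $\{y\ge0,\ x=y_1+y_2\}$ of $\mathscr F$, we have $T=\infty$ if $y_1=y_2$, and $T=\min\{y_1,y_2\}$ otherwise. The unique solution $(4,1,3)$ is nondegenerate and S-stationary, and its threshold is $1$.

By Corollary 4.2 and the coercivity of $f$, the smoothed global minimizers converge to this solution exactly when $\tau\le1$. With zero tolerance they converge to $(4,2,2)$. That point is nondegenerate but not stationary, since $(0,-1,1)$ is a feasible descent direction.

The smoothed constraints have full rank for every $\mu>0$, because $M$ is positive semidefinite. So this rank condition does not suffice for the convergence asserted after (3.1) in [6].

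**Example 6.2.** Let $F=(1,1,y_1-y_2)$. This system is affine and strictly feasible, and its matrix is a $P_0$-matrix. At $y=(0,0,t)$ with $t\ge1$, the only dependency up to scale is

$$\nabla F_3-\nabla y_1+\nabla y_2=0,$$

and $h^+=h^-=1$. These points are therefore balanced. Nevertheless $\mathscr F_\mu=\emptyset$, since the first two equations force $y_1=y_2$ and hence $F_3=0$. So Assumption 3.2 cannot be dropped from Theorem 4.2(b), and row sufficiency cannot be weakened to the $P_0$ property in Theorem 5.1.

**Example 6.3.** Let $F=(x,x^2)$ and $p^*=(0,1,2)$. Assumption 3.2 holds because $M=0$. Since $\nabla F_2(p^*)=0$, we have $T=2$. Yet the points

$$\big(\psi_\mu(1),\ 1,\ \psi_\mu(\psi_\mu(1)^2)\big)\in\mathscr F_\mu$$

converge to $p^*$. So Assumption 3.1 cannot be dropped from Theorem 4.2(a).

Tolerances of the size used in practice correspond to the regime $\tau=0$. Under our assumptions, Theorem 4.2 therefore justifies aggregation smoothing with such tolerances, even where the exactly solved smoothed problems have the wrong limit.

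## References

[1] F. Ardila, C. Klivans and L. Williams, *The positive Bergman complex of an oriented matroid*, European J. Combin., 27(2006), pp. 577-591.

[2] G. Bouza and G. Still, *Mathematical programs with complementarity constraints: convergence properties of a smoothing method*, Math. Oper. Res., 32(2007), pp. 467-483.

[3] C. Chen and O.L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5(1996), pp. 97-138.

[4] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Program., 67(1994), pp. 169-187.

[5] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[6] F. Duan and L. Fan, *Superlinear convergence of a smooth approximation method for mathematical programs with nonlinear complementarity constraints*, Numer. Math. Theor. Meth. Appl., 3(2010), pp. 367-386.

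[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47(1974), pp. 324-353.

[8] F. Facchinei, H. Jiang and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints*, Math. Program., 85(1999), pp. 107-134.

[9] M. Fukushima and J.S. Pang, *Convergence of a smoothing continuation method for mathematical programs with complementarity constraints*, Technical Report 99005, Department of Applied Mathematics and Physics, Kyoto University, 1999.

[10] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Programming Study, 21(1984), pp. 110-126.

[11] C. Kanzow and A. Schwartz, *The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Math. Oper. Res., 40(2015), pp. 253-275.

[12] E. Kohlberg, *On the nucleolus of a characteristic function game*, SIAM J. Appl. Math., 20(1971), pp. 62-66.

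[13] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29(1962), pp. 341-346.

[14] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14(1981), pp. 206-214.

[15] D. Schmeidler, *The nucleolus of a characteristic function game*, SIAM J. Appl. Math., 17(1969), pp. 1163-1170.

[16] S. Steffensen and M. Ulbrich, *A new relaxation scheme for mathematical programs with equilibrium constraints*, SIAM J. Optim., 20(2010), pp. 2504-2539.

[17] K. Wang and L.T. Biegler, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389, 2026.

[18] Y. Wang, Q. Li and L. Zhang, *An efficient smoothing damped Newton method for large-scale mathematical programs with equilibrium constraints*, arXiv:2506.22603, 2025.

[19] H. Yin and J. Zhang, *Global convergence of a smooth approximation method for mathematical programs with complementarity constraints*, Math. Methods Oper. Res., 64(2006), pp. 255-269.
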